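# A Short Proof and a Correction of the Regret Bound for Frozen-State Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen-state value iteration (FSVI), due to Wang and Jiang, plans in a Markov decision process by holding the slow part of the state fixed for $T$ periods at a time. Their main theorem bounds the regret of the resulting policy. We give a short, self-contained analysis and find that the theorem needs a correction. If the lower-level policy is applied to the observed state, as the theorem specifies, the bound is false: four-state examples exceed it by an arbitrarily large factor. Under the original assumptions alone, we prove the bound, with smaller constants, when the same policy is applied to the frozen trajectory. That proof also covers the idealized policy that the original argument actually evaluates. For the observed-state policy we prove a corrected bound. It implies the original inequality if the Lipschitz assumption is extended to the frozen dynamics, or if $(T-2)(1-\gamma^T)\le 1$.

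## 1 Introduction

Many Markov decision processes (MDPs) have a state with one component that moves quickly and another that drifts. When the discount factor $\gamma$ is near one, value iteration on such a model is expensive. Wang and Jiang (2023), cited below as [WJ], proposed splitting the computation in two. A *lower level* solves a finite-horizon problem in which the slow component is frozen. An *upper level* then runs value iteration over cycles of $T$ periods, with discount factor $\gamma^T$.

Their main result, [WJ, Theorem 6.1], bounds the regret of this method. Its proof uses eight lemmas and two propositions, and compares auxiliary MDPs on the slow timescale. We show that it is enough to compare the true and estimated values of a single cycle.

This comparison also exposes a missing step: one must bound what the lower-level policy earns when the slow state is *not* frozen. That step cannot be supplied with the stated constants. **We therefore do not prove [WJ, Theorem 6.1] in its literal form, which is false.** We prove the same inequality in the forms listed below.

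### 1.1 Main Contributions

1. Under exactly the assumptions of [WJ], we prove their inequality when the output of FSVI is executed along the frozen trajectory. The same proof recovers the statement that their argument does establish (Theorem 5.1). Their end-of-horizon term turns out to be unnecessary.

2. For execution along the observed trajectory, we prove a bound with a corrected freeze error and one fewer factor of $1/(1-\gamma^T)$ in the approximation terms (Theorem 5.2). It gives the original statement verbatim under either of two simple conditions, and always after replacing the transition Lipschitz constant $L_f$ by $\sqrt{1+L_f^2}$ (Corollary 5.1).

3. We give a counterexample to the literal statement, with four states and two actions. It also shows that the corrected bound is tight up to a factor of four in the limit of long cycles (Proposition 6.1).

Each theorem follows from one lower-level estimate, a two-line lemma, and one paragraph at the upper level. The only outside result used is textbook dynamic programming.

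## 2 Related Work

The model, the algorithm and the form of the bound come from [WJ]. So do two ingredients of our proofs. Proposition 5.1(i) is a pathwise version of the recursion in [WJ, Lemma D.3], and Lemma 5.1 uses the distance estimate of [WJ, Lemma D.1]. Our statements about [WJ] refer to the arXiv version with the title given in the references. We have not compared it with the journal version.

Our upper-level arguments belong to the literature on the loss of greedy policies. The proof of Theorem 5.1 follows the pattern of Singh and Yee (1994). The proof of Theorem 5.2 uses successive value iterates, as in MacQueen (1966) and Williams and Baird (1994). Bounding model error through Lipschitz value functions is also classical (Müller, 1997; Hinderer, 2005). Bozkurt et al. (2024, Theorem 2) show that measuring this error with the approximate value function, in place of the true one, saves a factor of the effective horizon. The same effect appears in Theorem 5.2.

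Finally, running an approximate model alongside the true system, and reading actions from the approximate state, is known as *policy refinement* (Haesaert et al., 2017). Our replay rule is an instance of it. The contribution here is to combine these tools into a short analysis of FSVI, and to give the counterexample and the correction.

## 3 Fast-Slow MDPs

This section recalls the model of [WJ] and defines regret.

### 3.1 Base Model

The state space $\mathcal S=\mathcal X\times\mathcal Y$ and the action space $\mathcal A$ are finite subsets of Euclidean spaces. In a state $s=(x,y)$, the component $x$ is slow and $y$ is fast. Transitions follow $s_{t+1}=f(s_t,a_t,w_{t+1})$, where $f=(f_{\mathcal X},f_{\mathcal Y})$ and the noise $w_t$ is i.i.d. Rewards $r(s,a)$ lie in $[0,r_{\max}]$, the discount factor is $\gamma\in[0,1)$, and $U^*$ is the optimal value function.

**Assumption 1 (Fast-slow property).** For some $d_{\mathcal Y}<\infty$ and $\alpha\in[0,1]$, every transition moves $y$ by at most $d_{\mathcal Y}$ and $x$ by at most $\alpha d_{\mathcal Y}$.

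**Assumption 2 (Lipschitz properties).** The maps $r$ and $f(\cdot,\cdot,w)$ are Lipschitz in $(s,a)$ with constants $L_r$ and $L_f$, for every $w$. The function $U^*$ is Lipschitz with constant $L_U$.

Both assumptions are in force throughout. We fix a cycle length $T\ge1$, take empty sums to be zero, and use the following abbreviations.

| Symbol | Definition | Meaning |
|---|---|---|
| $\beta$ | $\gamma^T$ | Discount factor of one cycle |
| $B$ | $r_{\max}/(1-\gamma)$ | Upper bound on values |
| $\delta$ | $\alpha d_{\mathcal Y}$ | Bound on one step of the slow state |
| $d$ | $2(1+\alpha)d_{\mathcal Y}(T-1)$ | Bound on the separation of two paths after $T-1$ steps |

### 3.2 Periodic Policies and Regret

A *rule* $\sigma$ chooses each action $a_t$, for $1\le t\le T-1$, as a function of $s_1$ and $w_2,\dots,w_t$. Markov policies, $a_t=\pi_t(s_t)$, are a special case. Write $s^\sigma_t$ for the true trajectory under $\sigma$, and set

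$$
W^\sigma(s_1)=\mathbb E\sum_{t=1}^{T-1}\gamma^{t-1}r(s^\sigma_t,a_t),\qquad
Q^\sigma_V(s,a)=r(s,a)+\mathbb E\big[\gamma W^\sigma(s_1)+\beta V(s^\sigma_T)\big],
$$

where $s_1=f(s,a,w_1)$ in the second formula. Thus $Q^\sigma_V$ is the true value of one cycle with terminal value $V$.

Given $\mu:\mathcal S\to\mathcal A$, the periodic policy $(\mu,\sigma)$ takes one action from $\mu$, then $T-1$ actions from $\sigma$, and repeats. Its value $\bar U$ and its regret satisfy

$$
\bar U(s)=Q^\sigma_{\bar U}(s,\mu(s)),\qquad \mathcal R(\mu,\sigma)=\max_s\,\big(U^*(s)-\bar U(s)\big). \tag{1}
$$

We use the standard fact that backward induction computes the largest expected reward over all rules, and that greedy actions attain it (Puterman, 1994, Chapter 4). Seeing past noise gives no advantage, since future noise is independent of it. Let $\pi^*$ be a rule that is greedy for $U^*$ at every step. Since $U^*$ solves the Bellman equation, every rule $\sigma$ satisfies

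$$
Q^\sigma_{U^*}\le Q^{\pi^*}_{U^*},\qquad\text{and}\qquad \max_a Q^{\pi^*}_{U^*}(s,a)=U^*(s). \tag{2}
$$

## 4 The Frozen-State Approximation

We now describe the two levels of FSVI and state the bound under study.

### 4.1 The Lower Level

The frozen transition map is $g(x,y,a,w)=(x,f_{\mathcal Y}(x,y,a,w))$. By Assumption 1,

$$
\|f(s,a,w)-g(s,a,w)\|\le\delta. \tag{3}
$$

Starting from $J_T=0$, FSVI computes

$$
J_t(s)=\max_a\big\{r(s,a)+\gamma\,\mathbb E\,J_{t+1}(g(s,a,w))\big\},\qquad t=T-1,\dots,1, \tag{4}
$$

and records a maximizer $\tilde\pi_t(s)$. These maximizers can be executed in two ways.

- The **feedback rule** $\tilde\pi$ plays $a_t=\tilde\pi_t(s_t)$ at the observed state. This is the rule in [WJ, Theorem 6.1].
- The **replay rule** $\hat\pi$ plays $a_t=\tilde\pi_t(\tilde s_t)$, where $\tilde s_1=s_1$ and $\tilde s_{t+1}=g(\tilde s_t,a_t,w_{t+1})$. The frozen state is reset to the observed state in every cycle.

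**Remark 1.** Replay uses the noise. If only states are observed, one can draw $w_{t+1}$ from its conditional law given the observed transition. This leaves the joint law of states and noise unchanged.

### 4.2 The Upper Level

FSVI estimates the value of a cycle by

$$
\tilde Q_V(s,a)=r(s,a)+\mathbb E\big[\gamma J_1(s_1)+\beta V(s^{\tilde\pi}_T)\big],\qquad (FV)(s)=\max_a\tilde Q_V(s,a).
$$

It computes $V^k=F^kV^0$ and returns a maximizer $\mu^k(s)$ of $\tilde Q_{V^k}(s,\cdot)$. This computation is the same whichever rule is later executed. As in [WJ, Lemma E.3], we take $0\le V^0\le B$. Directly from the definitions,

$$
\tilde Q_V-\tilde Q_{V'}\le\beta\max(V-V'),\qquad FV-FV'\le\beta\max(V-V'). \tag{5}
$$

In particular, $F$ is a $\beta$-contraction in the sup norm.

### 4.3 The Stated Bound

Define the freeze error and the reward error of [WJ]:

$$
\varepsilon_0=\delta L_r\sum_{i=1}^{T-2}\gamma^i\sum_{j=0}^{i-1}L_f^j,\qquad
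\epsilon_r=\varepsilon_0+\gamma^{T-1}L_U\Big[\delta\sum_{j=0}^{T-2}L_f^j+\gamma d_{\mathcal Y}(\alpha+2)(T-1)\Big].
$$

Since $\frac{2\beta}{(1-\beta)^2}+\frac{2}{1-\beta}=\frac{2}{(1-\beta)^2}$, the assertion of [WJ, Theorem 6.1] is that $\mathcal R(\mu^k,\tilde\pi)\le\mathcal B$, where

$$
\mathcal B=\frac{2(\epsilon_r+\beta L_Ud)}{(1-\beta)^2}+\frac{2\beta^{k+1}B}{1-\beta}. \tag{6}
$$

## 5 Theoretical Analysis

Section 5.1 compares true and frozen rewards. Section 5.2 extends the comparison to a full cycle, and Section 5.3 gives the regret bounds.

### 5.1 Reward Approximation Error

Let $\lambda_j$ be the smallest constant such that two frozen trajectories, driven by the same $j$ actions and noise values, always end at most $\lambda_j$ times their initial distance apart. Put

$$
\varepsilon_1=\delta L_r\sum_{i=1}^{T-2}\gamma^i\sum_{j=0}^{i-1}\lambda_j .
$$

This is $\varepsilon_0$ with $\lambda_j$ in place of $L_f^j$.

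**Proposition 5.1 (Reward approximation error).**

*(i) Every rule satisfies $W^\sigma\le J_1+\varepsilon_0$, and the replay rule satisfies $W^{\hat\pi}\ge J_1-\varepsilon_0$.*

*(ii) Every rule satisfies $W^\sigma\le J_1+\varepsilon_1$, and the feedback rule satisfies $W^{\tilde\pi}\ge J_1-\varepsilon_1$.*

*Proof.* See Appendix A.1.

Part (i) is used only for Theorem 5.1, and part (ii) only for Theorem 5.2.

### 5.2 A General Lemma

**Lemma 5.1.** *For every rule $\sigma$, state $s$ and action $a$,*

$$
\Big|Q^\sigma_{U^*}(s,a)-\tilde Q_{U^*}(s,a)-\gamma\,\mathbb E\big[W^\sigma(s_1)-J_1(s_1)\big]\Big|\le\beta L_Ud .
$$

*Proof.* See Appendix A.2.

In words, FSVI misjudges a cycle by its reward error, plus at most $\beta L_Ud$ for ending in the wrong state.

### 5.3 Regret of FSVI

Our first theorem gives the bound (6) with no added assumption on the MDP.

**Theorem 5.1.** *For $\sigma=\hat\pi$ and for $\sigma=\pi^*$,*

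$$
\mathcal R(\mu^k,\sigma)\le\frac{2(\gamma\varepsilon_0+\beta L_Ud)}{(1-\beta)^2}+\frac{2\beta^{k+1}B}{1-\beta}\le\mathcal B .
$$

*Proof.* See Appendix A.3.

The case $\sigma=\hat\pi$ is an implementable policy built from the unmodified output of FSVI. The case $\sigma=\pi^*$ is what the argument in [WJ] establishes; see Section 6.2. Our second theorem treats the policy named in their statement.

**Theorem 5.2.** *The feedback rule satisfies*

$$
\mathcal R(\mu^k,\tilde\pi)\le\frac{2\gamma\varepsilon_1+\beta L_Ud+2\beta^{k+1}B}{1-\beta}.
$$

*Proof.* See Appendix A.4.

**Corollary 5.1.** *The inequality $\mathcal R(\mu^k,\tilde\pi)\le\mathcal B$ holds in each of the following cases:*

*(i) the frozen map $g$ is also $L_f$-Lipschitz in the state;*

*(ii) $(T-2)(1-\gamma^T)\le1$;*

*(iii) $\mathcal B$ is evaluated with $\sqrt{1+L_f^2}$ in place of $L_f$.*

*Proof.* See Appendix A.5.

Case (i) is a real restriction, since it forces $L_f\ge1$ when there is more than one slow state. For $\gamma=0.995$, case (ii) holds for all $T\le15$. This includes the values $T\in\{3,6,12\}$ used in the experiments of [WJ].

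## 6 Interpreting the Regret Analysis

We now show that a correction is necessary, and explain where the need for it arises.

### 6.1 A Counterexample

Fix $\gamma\in(0,1)$, $0<c<\gamma/(1-\gamma)$ and $D\ge1$. Let $\mathcal X=\{0,1\}$, $\mathcal Y=\{0,D\}$ and $\mathcal A=\{0,D^2\}$, and let $w$ be uniform on $\{0,1\}$. Set

$$
f(x,y,a,w)=(w,\,a/D),\qquad r(x,y,a)=\mathbf 1\{y=Dx\}+c\,\mathbf 1\{a=Dy\}. \tag{7}
$$

Call a state *matched* if $y=Dx$. The action $a=Dy$ *stays*, and the other action *switches* the fast state. The controller earns $1$ for being matched and forfeits $c$ whenever it switches.

**Proposition 6.1.** *The MDP (7) satisfies Assumptions 1 and 2 with*

$$
d_{\mathcal Y}=D,\qquad \alpha=L_f=1/D,\qquad L_r=1+(1+2c)/D,\qquad L_U=1 .
$$

*Let $n_0$ be the least $n$ with $\gamma+\dots+\gamma^{n-1}>c$. For every $k$ and every way of breaking ties,*

$$
\mathcal R(\mu^k,\tilde\pi)\ge\frac c2\sum_{t=1}^{T-n_0}\gamma^t,
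\qquad
\liminf_{T\to\infty}\frac{\mathcal R(\mu^k,\tilde\pi)}{\mathcal B}\ge\frac{c\,(1-\gamma L_f)}{4L_r}.
$$

*Proof.* See Appendix B.

For a concrete instance, take $\gamma=0.9$, $c=8$, $D=100$ and $T=200$. Then for every $k$,

$$
\mathcal R(\mu^k,\tilde\pi)>35.9,\qquad\text{while}\qquad \mathcal B<21.3 .
$$

As $D\to\infty$ and $c\uparrow\gamma/(1-\gamma)$, the lower bound on the ratio tends to $\gamma/(4(1-\gamma))$. So the stated bound fails for every $\gamma>4/5$, and no absolute constant multiple of it holds for all $\gamma$.

In this example $\lambda_j=1$ for all $j$. In the same limits, the bound of Theorem 5.2 tends to $2\gamma^2/(1-\gamma)^2$, and the lower bound on the regret tends to one quarter of that value.

### 6.2 The Source of the Discrepancy

The frozen planner pays $c$ for a match because it expects the match to last. Under feedback, the slow state moves and the planner pays again, on average every second period. Under replay, the lower level pays at most once per cycle.

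The proof of [WJ, Lemma 6.1] does not see this cost. It applies a comparison of two MDPs, [WJ, Lemma E.2], with a reference MDP whose lower-level policy is fixed at $\pi^*$. The resulting loss is that of $\mu^k$ in the reference MDP, which is $\mathcal R(\mu^k,\pi^*)$. The true reward $W^{\tilde\pi}$ of the feedback rule is never estimated. Proposition 5.1(ii) supplies that estimate.

## 7 Conclusion

The regret of FSVI can be bounded by examining one cycle and then summing a geometric series. The bound of Wang and Jiang holds under their assumptions when the lower-level policy is replayed along the frozen trajectory. When the policy is applied to the observed state, the powers of $L_f$ must in general be replaced by the Lipschitz constants of the frozen dynamics. With that replacement, the approximation terms also improve by a factor of the upper-level horizon.

## References

B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

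S. Haesaert, S. Esmaeil Zadeh Soudjani, and A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM Journal on Control and Optimization*, 55(4), 2017. arXiv:1605.09557.

K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research*, 62:3–22, 2005.

J. MacQueen. A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14:38–43, 1966.

A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 22(4):872–885, 1997.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

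[WJ] Y. Wang and D. R. Jiang. Faster reinforcement learning by freezing slow states. arXiv:2301.00922, first posted 2023. Journal version in *Management Science*, doi:10.1287/mnsc.2023.00012.

R. J. Williams and L. C. Baird III. Tight performance bounds on greedy policies based on imperfect value functions. In *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*, 1994.

## Appendix A: Proofs for Section 5

### A.1 Proof of Proposition 5.1

**(i)** Fix a rule. Drive a true trajectory $s_t$ and a frozen trajectory $\tilde s_t$ from the same $s_1$, with the same actions and noise. By Assumption 2 and (3),

$$
\|s_{t+1}-\tilde s_{t+1}\|\le L_f\|s_t-\tilde s_t\|+\delta,
\qquad\text{so}\qquad
\|s_{i+1}-\tilde s_{i+1}\|\le\delta\sum_{j=0}^{i-1}L_f^j .
$$

Multiplying by $\gamma^iL_r$ and summing over $i\le T-2$ shows that the two discounted rewards differ by at most $\varepsilon_0$. The expected frozen reward is at most $J_1(s_1)$, with equality for the replay rule.

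**(ii)** The value $J_{t+1}(s)$ is the largest expected frozen reward over $T-t-1$ periods, where each action may be any function of the earlier noise. For each fixed choice of these functions, the reward is Lipschitz in $s$ with constant

$$
K_t=L_r\sum_{j=0}^{T-t-2}\gamma^j\lambda_j .
$$

Hence the maximum $J_{t+1}$ is $K_t$-Lipschitz. Along the true trajectory of any rule, (4) gives

$$
r(s_t,a_t)+\gamma\,\mathbb E_{w_{t+1}}J_{t+1}\big(g(s_t,a_t,w_{t+1})\big)\le J_t(s_t),
$$

with equality for the feedback rule. By (3), replacing $g(s_t,a_t,w_{t+1})$ with $s_{t+1}$ changes the left side by at most $\gamma\delta K_t$. Multiply by $\gamma^{t-1}$, take expectations, and sum over $1\le t\le T-1$. The $J$ terms telescope, and the total error is at most $\delta\sum_t\gamma^tK_t$. Substituting $i=t+j$ shows that this equals $\varepsilon_1$. ∎

### A.2 Proof of Lemma 5.1

The expression inside the absolute value is $\beta\,\mathbb E[U^*(s_T^\sigma)-U^*(s_T^{\tilde\pi})]$. By Assumption 1, both terminal states lie within $d/2$ of $s_1$, and $U^*$ is $L_U$-Lipschitz. ∎

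### A.3 Proof of Theorem 5.1

Let $\eta=\gamma\varepsilon_0+\beta L_Ud$. Lemma 5.1, Proposition 5.1(i) and (2) give

$$
\tilde Q_{U^*}-\eta\;\le\; Q^{\hat\pi}_{U^*}\;\le\; Q^{\pi^*}_{U^*}\;\le\;\tilde Q_{U^*}+\eta. \tag{8}
$$

Maximizing over actions yields $\|FU^*-U^*\|_\infty\le\eta$. Put $e_j=\eta/(1-\beta)+\beta^jB$, so that $e_{j+1}=\eta+\beta e_j$. Since $\|V^0-U^*\|_\infty\le B$, induction with (5) gives $\|V^j-U^*\|_\infty\le e_j$.

Let $\sigma\in\{\hat\pi,\pi^*\}$ and $a=\mu^k(s)$, so that $\tilde Q_{V^k}(s,a)=V^{k+1}(s)$. By (8) and (5),

$$
Q^\sigma_{U^*}(s,a)\ge\tilde Q_{U^*}(s,a)-\eta\ge V^{k+1}(s)-\beta e_k-\eta\ge U^*(s)-2e_{k+1}.
$$

Write $\mathcal R=\mathcal R(\mu^k,\sigma)$. By (1), the value of $(\mu^k,\sigma)$ satisfies $\bar U(s)\ge Q^\sigma_{U^*}(s,a)-\beta\mathcal R$. Therefore $\mathcal R\le2e_{k+1}+\beta\mathcal R$, which is the first inequality of the theorem. The second holds because $\gamma\varepsilon_0\le\epsilon_r$. ∎

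### A.4 Proof of Theorem 5.2

Let $\bar U$ be the value of $(\mu^k,\tilde\pi)$. Lemma 5.1 with $\sigma=\pi^*$, together with Proposition 5.1(ii) and (2), gives

$$
U^*\le FU^*+\gamma\varepsilon_1+\beta L_Ud .
$$

The quantities $Q^{\tilde\pi}_V$ and $\tilde Q_V$ have the same terminal term, so (1) and Proposition 5.1(ii) give

$$
\bar U(s)\ge\tilde Q_{\bar U}(s,\mu^k(s))-\gamma\varepsilon_1 .
$$

Next, $0\le r+\gamma J_1\le(1-\beta)B$, so $V^1$ takes values in $[0,B]$, as does $V^0$. By contraction, $\|V^{k+1}-V^k\|_\infty\le\beta^kB$.

Let $u=\max(U^*-V^{k+1})$ and $v=\max(V^{k+1}-\bar U)$. Compare the two displays with $V^{k+1}(s)=FV^k(s)=\tilde Q_{V^k}(s,\mu^k(s))$. By (5),

$$
u\le\beta(u+\beta^kB)+\gamma\varepsilon_1+\beta L_Ud,\qquad
v\le\beta(v+\beta^kB)+\gamma\varepsilon_1 .
$$

Add these inequalities and use $\mathcal R(\mu^k,\tilde\pi)\le u+v$. ∎

### A.5 Proof of Corollary 5.1

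By Theorem 5.2 and (6), it suffices to show that $(1-\beta)\varepsilon_1\le\varepsilon_0$.

In case (i), $\lambda_j\le L_f^j$, so $\varepsilon_1\le\varepsilon_0$.

For case (ii), the slow coordinates of two frozen trajectories stay at their initial distance. Hence $\lambda_0\le1$ and $\lambda_{j+1}\le1+L_f\lambda_j$. It follows that $\lambda_j\le\sum_{l=0}^{i-1}L_f^l$ whenever $j<i$, and so $\varepsilon_1\le(T-2)\varepsilon_0$.

Case (iii) follows from case (i), because both $f$ and $g$ are Lipschitz with constant $\sqrt{1+L_f^2}$. ∎

## Appendix B: Proof of Proposition 6.1

**The assumptions.** The values of $d_{\mathcal Y}$, $\alpha$ and $L_f$ are immediate from (7), and $\delta=1$. Changing $x$, $y$ or $a$ moves that coordinate by $1$, $D$ or $D^2$, and changes $r$ by at most $1$, $1+c$ or $c$, respectively. Thus $r$ is Lipschitz with constant $1+(1+c)/D+c/D^2\le L_r$.

For $t\ge1$, the slow state $x_t=w_t$ is independent of $y_t$. Under every policy, the state at time $t$ is therefore matched with probability $1/2$. So it is optimal always to stay, and

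$$
U^*(x,y)=\mathbf 1\{y=Dx\}+\frac{c+\gamma/2}{1-\gamma}.
$$

Distinct states are at distance at least one, so $L_U=1$ is valid. Moreover, the regret of any policy from any initial state equals

$$
c\sum_{t\ge0}\gamma^t\,\mathbb P(\text{switch at time }t). \tag{9}
$$

**The frozen policy.** The frozen problem is deterministic. At a matched state, staying earns the largest possible reward in every period and is optimal.

Consider an unmatched state with $n=T-t$ periods left. Compare never switching with staying $m$ times, switching once, and staying thereafter. The second plan gains

$$
\gamma^m\Big(\sum_{l=1}^{n-m-1}\gamma^l-c\Big),\qquad 0\le m\le n-1 .
$$

If $n\ge n_0$, the gain at $m=0$ is positive and strictly exceeds the gain at every $m\ge1$. Hence $\tilde\pi_t$ switches at every unmatched state for $1\le t\le T-n_0$.

In the true model, the state at each such time is unmatched with probability $1/2$. Substituting into (9) proves the first claim.

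**The limit.** As $T\to\infty$, the lower bound just proved tends to $c\gamma/(2(1-\gamma))$. Since $L_f\le1$, every term of (6) other than the one containing $\varepsilon_0$ is $O(T\gamma^T)$. Therefore

$$
\mathcal B\longrightarrow 2L_r\sum_{i\ge1}\gamma^i\sum_{j=0}^{i-1}L_f^j=\frac{2L_r\gamma}{(1-\gamma)(1-\gamma L_f)} .
$$

Dividing the two limits proves the second claim.

**The numerical instance.** For $\gamma=0.9$, $c=8$, $D=100$ and $T=200$, we have $n_0=22$. The regret is thus at least $36(1-0.9^{178})>35.9$. Also $L_r=1.17$ and $L_f=0.01$, so

$$
2\varepsilon_0\le\frac{2\cdot1.17\cdot9}{0.991}<21.26 .
$$

Since $0.9^{199}<10^{-9}$, we have $\mathcal B-2\varepsilon_0<10^{-3}$. Hence $\mathcal B<21.3$. ∎
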